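# Initialization Suffices: On the Optimal Benign Overfitting of Deep Diagonal Networks with Fully Trainable Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy $s$-sparse regression with $n$ samples in dimension $d$, an interpolator pays both for finding the signal and for fitting the noise. The optimal order of this cost is known to be attained by running the Lasso and then interpolating its residuals. Known guarantees for unregularized interpolators lose unbounded factors. We show that plain gradient training loses nothing. A diagonal linear network of depth at least three, with a suitable initialization scale and all layers trained to zero loss, has excess risk at most an arbitrarily small fraction above
$$2\sigma^2 s\log(d/s)/n+\sigma^2n/d .$$
No interpolator can improve either constant. This holds for sub-Gaussian designs and signals of any magnitude, whenever the expression above is $o(\sigma^2)$. The initialization scale acts as a Lasso penalty. We compute the risk as a function of this scale and locate a sharp threshold below which the rate is at best polylogarithmic. Depth three is necessary: two-layer diagonal networks and minimum $\ell_p$-norm interpolators, $1<p\le2$, can miss the optimum by an unbounded factor for every choice of their parameter.

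## 1 Introduction

*Benign overfitting* is the ability of a model to fit noisy labels exactly and still predict well (Bartlett et al., 2020). Many works establish that it occurs. Much less is known about its price: is the interpolator found by gradient training as good as the best one that a statistician could design?

Sparse regression with isotropic features is a basic test case, because its two requirements conflict. Recovering the signal calls for a sparse solution, whereas noise is harmless only when it is spread over many coordinates. The minimum $\ell_2$-norm interpolator is inconsistent, and the minimum $\ell_1$-norm interpolator has risk of order $\sigma^2/\log(d/n)$ (Chatterji and Long, 2022; Wang et al., 2022). Muthukumar et al. (2020) attained the optimal order with an explicitly regularized two-step method, which Dar et al. (2021) describe as somewhat artificial. Donhauser et al. (2022) asked whether a moderate inductive bias can approach the minimax rate. They came within logarithmic factors for $s=1$ using $\ell_p$ norms. Zhou and Ge (2023) obtained a near-optimal bound for gradient descent by adding a separate linear branch, designed to absorb the noise, to a two-layer diagonal network.

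These results leave open whether unregularized training of a standard model attains the optimal rate, let alone the optimal constants. We settle both questions with an idea from Shang et al. (2024), who study classification with two-layer ReLU CNNs. They model a hidden weight and its output weight as two intertwined sequences. The pair starts in a *linear phase*, where the output weight barely moves. It may later become *balanced*, after which both weights grow together. The output initialization $v_0$ decides whether this happens before the data are fitted.

In their setting the noise becomes balanced first, so a small $v_0$ hurts. In sparse regression, $v_0$ can be placed so that the strong signal coordinates become balanced while almost all others stay linear. A single network then performs both steps of the two-step method.

### 1.1 Our Main Results

Let $D$ be the depth and $\kappa=\int_0^\infty\cosh^{2-D}(\varphi)\,d\varphi$, so that $\kappa=\pi/2$ for $D=3$. Define
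$$R^*=\frac{2\sigma^2s\log(d/s)}{n}+\frac{\sigma^2n}{d},\qquad \lambda=\frac{\kappa v_0^Dd}{n},\qquad \tau=\frac{\lambda\sqrt n}{\sigma}.\tag{1}$$

**Theorem 1.1 (Informal).** Let $D\ge3$, $s\le d/2$ and $R^*=o(\sigma^2)$. Gradient flow converges to an interpolator, and the following hold.

- When $\tau$ is slightly above $\sqrt{2\log(d/s)}$, its worst-case risk is arbitrarily close to $R^*$, the minimax risk among interpolators.
- When $\tau$ is a constant factor below $\sqrt{2\log(d/n)}$, its risk under Gaussian design is $\Omega(\sigma^2/\log^2(d/n))$.
- When $\tau=\Omega(\sqrt{n/s})$, its worst-case risk is $\Omega(\sigma^2)$.

For $D=2$, there are instances on which no initialization scale gives risk $O(R^*)$.

### 1.2 Additional Related Works

**Benign overfitting beyond the Euclidean norm.** Barzilai and Shamir (2026) prove consistency for general norms and sub-Gaussian data by showing that a dual problem is nearly Euclidean. Lemma 4.2 below is similar in spirit. Varma and Hassibi (2025) optimize over convex potentials when $d\asymp n$, where noisy interpolation is not consistent. Kur et al. (2026) study that regime and the noiseless problem, and vary the initialization of diagonal networks experimentally.

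**Implicit bias of linear networks.** The description of diagonal networks by an initialization-dependent potential is due to Woodworth et al. (2020); see also Azulay et al. (2021). Lemma 4.1 is a version of it. Vaškevičius et al. (2019) and Li et al. (2021) obtain sparse recovery rates by early stopping, so their estimators do not interpolate. For fully connected linear networks, Chatterji and Long (2023) find risk close to that of the minimum $\ell_2$-norm interpolator.

**Sparse estimation.** The minimax order is due to Raskutti et al. (2011), and the constant $2$ for Gaussian designs to Su and Candès (2016). We use the basic inequality for the Lasso (Bickel et al., 2009) and the device of leaving out one feature (El Karoui et al., 2013; Javanmard and Montanari, 2018). Our minimax bound uses the impossibility of weak recovery, in the spirit of Reeves et al. (2019).

## 2 Problem Setup

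**Definition 2.1 (Data Model).** We observe $X\in\mathbb R^{n\times d}$ and $y=X\beta^*+\xi$, where:

1. The entries of $X$ are i.i.d. with mean $0$, variance $1$ and sub-Gaussian norm at most $K$.
2. The noise $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$.
3. The vector $\beta^*$ is deterministic and vanishes outside a set $S$ of size $s\ge1$.

The excess risk of $\beta$ is $R(\beta)=\|\beta-\beta^*\|^2$.

**Network Model.** A diagonal network of depth $D\ge2$ computes the linear predictor with coefficients $\beta_j=w_j\prod_{l=2}^Dv_{l,j}$.

**Initialization.** We set $w_j=0$ and $v_{l,j}=v_0>0$, where $v_0$ is deterministic.

**Gradient Flow.** All weights follow the gradient flow of $\mathcal L=\|y-X\beta\|^2/(2n)$. We write $\hat\beta$ for the limiting predictor and $\Delta=\hat\beta-\beta^*$.

**Notations.** The vector $x_j\in\mathbb R^n$ is the $j$-th *column* of $X$. The matrix $X_A$ keeps the columns in $A$, and $X_{-j}$ omits column $j$. Norms are Euclidean or operator norms unless marked, and scalar functions act entrywise. "With high probability" (w.h.p.) means with probability tending to one. Terms $o(\cdot)$ are bounded by deterministic sequences that do not depend on the coordinate considered. Constants $c,C>0$ may depend on $D$ and $K$.

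## 3 Main Results

**Condition 3.1.** The numbers $D$ and $K$ are fixed, and as $n\to\infty$,
$$d/n\to\infty,\qquad s\log(ed/s)/n\to0 .$$

For Gaussian designs, both limits are necessary for an interpolator to have worst-case risk $o(\sigma^2)$ (Muthukumar et al., 2020; Raskutti et al., 2011). The quantities $\sigma$ and $\beta^*$ may vary arbitrarily with $n$, so our bounds are uniform over sparse signals. Put
$$\mathcal B=\sum_{j\in S}\min\{(\beta_j^*)^2,\lambda^2\}\le s\lambda^2 .$$

**Theorem 3.2 (Moderate initialization).** Assume Condition 3.1 and $D\ge3$, and fix $\epsilon,\gamma\in(0,1)$. If $\tau\ge(1+\epsilon)\sqrt{2\log(d/n)}$ and $s\tau^2=o(n)$, then w.h.p.
$$\Big|R(\hat\beta)-\mathcal B-\frac{\sigma^2n}{d}\Big|\le\gamma\Big(s\lambda^2+\frac{\sigma^2n}{d}\Big)+\frac{\sigma^2d}{n}e^{-(1-\gamma)\tau^2/2}.$$

The term $\mathcal B$ is the squared error caused by soft thresholding the signal at level $\lambda$. The exponential term bounds the effect of null coordinates that become balanced by chance.

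Take $\tau=(1+\epsilon)\sqrt{2\log(d/s)}$. Both hypotheses then hold. For small $\gamma$, the exponential term is at most $\sigma^2s/n=o(s\lambda^2)$. This gives the following corollary.

**Corollary 3.3 (Optimal interpolation).** Assume Condition 3.1 and $D\ge3$, fix $\epsilon\in(0,1)$, and let
$$v_0^D=\frac{(1+\epsilon)\,\sigma\sqrt{2n\log(d/s)}}{\kappa d}.$$
Then w.h.p. $X\hat\beta=y$ and $R(\hat\beta)\le(1+\epsilon)^3R^*$.

If $s$ is unknown and $s\log d=o(n)$, one may replace $\log(d/s)$ by $\log d$ in both $v_0$ and $R^*$.

**Theorem 3.4 (Minimax lower bound).** Assume Condition 3.1 and fix $\gamma\in(0,1)$. Let $\tilde\beta(X,y)$ be any estimator that interpolates whenever $X$ has full row rank. There are $s$-sparse signals for which $R(\tilde\beta)\ge(1-\gamma)R^*$ w.h.p. For arbitrary estimators, the same holds with $R^*$ replaced by its first term.

The network is therefore asymptotically minimax among interpolators as $\epsilon\downarrow0$. When $d\gg n^2/(s\log(d/s))$, it is asymptotically minimax among all estimators. The next theorem shows what happens on either side of the range in Theorem 3.2.

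**Theorem 3.5 (Large and small initialization).** Assume Condition 3.1 and $D\ge3$, and fix $\epsilon,\gamma\in(0,1)$.

1. If $\tau\to\infty$, then $R(\hat\beta)\ge\mathcal B/10-\gamma s\lambda^2$ w.h.p. In particular, the risk is $\Omega(\sigma^2)$ if $s\tau^2=\Omega(n)$ and $|\beta_j^*|\ge\lambda$ on $S$.
2. If $X$ is Gaussian and $\tau\le(1-\epsilon)\sqrt{2\log(d/n)}$, then $R(\hat\beta)\ge c\epsilon^2\sigma^2/\log^2(d/n)$ w.h.p.

For example, take $d=n^2$ and $s\le\sqrt n$. Moving $v_0$ by an arbitrarily small fixed percentage across the threshold changes a polynomial rate into one that is at best polylogarithmic.

**Theorem 3.6 (Two layers and $\ell_p$ norms).** Let $X$ be Gaussian, $\sigma=s=1$, $\beta^*=e_1$ and $d=\lfloor n^2/\log n\rfloor$. Let $\hat\beta$ be either

- the limit of the network with $D=2$, for any deterministic sequence $v_0>0$, or
- the minimum $\ell_p$-norm interpolator, for any deterministic sequence $p\in(1,2]$.

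Then $R(\hat\beta)/R^*\to\infty$ in probability.

Continuous time is not essential to the upper bounds.

**Proposition 3.7 (Gradient descent).** Let $D\ge3$ and $XX^\top\succeq I$. Let $M\ge2$ bound $n,d,\|X\|,\|y\|,v_0$ and $1/v_0$. There is $C=C(D)$ such that gradient descent with step size $\eta\le M^{-C}$ converges to an interpolator $\beta^\eta$ with $\|\beta^\eta-\hat\beta\|^2\le M^C\eta$.

Thus an inverse-polynomial step size suffices in Corollary 3.3 when $\sigma$, $1/\sigma$ and $\|\beta^*\|$ are at most polynomial in $d$.

**Comparison with prior works.** The table lists the closest guarantees. By Theorem 3.6, an unbounded loss for $\ell_p$ interpolation cannot be removed by a better analysis.

| Work | Interpolator | Guarantee | Range |
|---|---|---|---|
| Muthukumar et al. (2020) | Regularized sparse estimator, then a fit of the residuals | Optimal order | General $s$ |
| Wang et al. (2022) | Minimum $\ell_1$ norm | $\sigma^2/\log(d/n)$ | Gaussian design |
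| Donhauser et al. (2022) | Minimum $\ell_p$ norm | Loses logarithmic factors | Gaussian design, $s=1$ |
| Zhou and Ge (2023) | Gradient descent with an added linear branch | Loses factors in $s$ and $\log d$ | Polynomial gaps between $s,n,d$ |
| This paper | Gradient training of a diagonal network, $D\ge3$ | Optimal constants | All of Condition 3.1 |

## 4 Overview of Proof Technique

**Main challenges.** The interpolator has no closed form and is dense, so sparse recovery bounds do not apply to it directly. Its risk can also be as small as $\sigma^2\log d/n$, while the noise it fits has variance $\sigma^2$. Treating the nonlinear part of the noise fit as a worst-case perturbation would lose too much. We therefore prove a coarse deterministic estimate first, and use it to derive an accurate equation for each coordinate.

### 4.1 Dynamics of the intertwined weights

Let $g=X^\top(y-X\beta)/n$. The upper weights of coordinate $j$ stay equal to a common value $v_j$, and
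$$\dot w_j=(v_j^{D-2}g_j)\,v_j,\qquad \dot v_j=(v_j^{D-2}g_j)\,w_j.\tag{2}$$
This is the intertwined system of Shang et al. (2024) with a time-varying coefficient. Its solution has the form $(w_j,v_j)=v_0(\sinh\varphi_j,\cosh\varphi_j)$. Define
$$G(\varphi)=\int_0^\varphi\cosh^{2-D},\qquad h\big(G(\varphi)/\kappa\big)=\frac{\sinh\varphi\,\cosh^{D-1}\varphi}{\kappa},\qquad a=\kappa v_0^D=\frac{n\lambda}{d}.$$
For $D\ge3$, the domain of $h$ is $(-1,1)$. For $D=2$ we set $\kappa=1/2$, which gives $h=\sinh$ on $\mathbb R$.

**Lemma 4.1.** Let $X$ have full row rank and let $y$ be arbitrary. Gradient flow converges, and $\hat\beta=ah(z)$ with $z=X^\top q$. Here the *dual vector* $q=q(y)$ is the unique solution of
$$aXh(X^\top q)=y.$$
Moreover, $q(0)=0$ and $\|q(y)-q(y')\|\le\|y-y'\|/(a\lambda_{\min}(XX^\top))$.

The number $z_j$ is the normalized gradient accumulated by coordinate $j$. The linear phase is $z_j\approx0$, where $h(z_j)\approx z_j$. For $D\ge3$, the balanced phase is $|z_j|\approx1$, where a bounded accumulated gradient supports a coefficient of any size. This creates a threshold, which two layers lack.

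### 4.2 Moderate initialization case

Assume the hypotheses of Theorem 3.2, and fix $\theta\in(0,\gamma/4)$ with $(1-2\theta)(1+\epsilon)>1$. Let $q^{(j)}$ be the dual vector for the data $(X_{-j},\,y-\beta_j^*x_j)$. These data are independent of $x_j$. Put $q^\circ=\xi/(n\lambda)$.

**Lemma 4.2 (The noise is fitted in the linear phase).** There is an event $\mathcal E$ of probability tending to one on which every $\tilde q\in\{q,q^{(1)},\dots,q^{(d)}\}$ satisfies the following.

1. $\|\tilde q-q^\circ\|=o(1/\tau)$ and $\|\tilde q\|=(1+o(1))/\tau$.
2. Only $o(n/\tau^2)$ columns $x_i$ of the corresponding design have $|\langle x_i,\tilde q\rangle|>1-\theta$.

**Lemma 4.3 (Coordinatewise equation).** Let $\zeta_j=\langle x_j,q^{(j)}\rangle$. On $\mathcal E$, for every $j$,
$$\hat\beta_j+\lambda_jz_j=\beta_j^*+\lambda_j\zeta_j,\qquad\text{where }\lambda_j=(1+o(1))\lambda.\tag{3}$$
For large $n$, all $j$ and all $t\ge0$,
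$$\mathbb P(\mathcal E,\ |\zeta_j|>t)\le3e^{-(1-\theta)t^2\tau^2/2}.\tag{4}$$

Equation (3) says that $\hat\beta_j$ is nearly the soft threshold, at level $\lambda$, of $\beta_j^*$ plus noise of size $\sigma/\sqrt n$. Summing over coordinates gives Theorem 3.2.

### 4.3 Small initialization case

For Gaussian designs, the constraint $\|X^\top q\|_\infty<1$ forces $\|q\|\le(1+o(1))/\sqrt{2\log(d/n)}$. The linear phase can then absorb at most about a fraction $\tau/\sqrt{2\log(d/n)}$ of the noise. The rest falls on a small set of balanced coordinates, where it is costly.

## 5 Conclusion

With three or more trainable layers, the initialization scale alone makes a diagonal network an optimal interpolator. No penalty, early stopping or extra branch is needed. Our results are asymptotic and assume independent features, and the optimal $v_0$ depends on $\sigma$ and, logarithmically, on $s$. Correlated designs, data-driven initialization and the exact risk below the threshold remain open.

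## A The Training Dynamics

### A.1 Gradient flow

The function $h$ is odd and smooth. At $z=G(\varphi)/\kappa$,
$$h'(z)=\cosh^{2D-2}\varphi+(D-1)\sinh^2\varphi\,\cosh^{2D-4}\varphi\ge1.$$
Since $h'$ is even and $h'(0)=1$,
$$h'(z)\le1+C_\theta z^2\quad\text{and}\quad|h(z)-z|\le C_\theta|z|^3\qquad\text{for }|z|\le1-\theta.\tag{5}$$
For $D\ge3$ and $\varphi\ge0$, the inequality $\cosh\varphi\le e^\varphi$ gives $\kappa(1-z)\ge e^{-(D-2)\varphi}/(D-2)$ and $\kappa h(z)\le e^{D\varphi}$. As $D/(D-2)\le3$,
$$|h(z)|\le C(1-|z|)^{-3}.\tag{6}$$

**Proof of Lemma 4.1.** By time $t$ the weights move at most $\sqrt{t\mathcal L(0)}$, so the flow exists for all time. By symmetry and uniqueness, the upper weights of each coordinate coincide, which gives (2). Its solution has $\varphi_j=\int_0^tv_j^{D-2}g_j$. Hence $\frac{d}{dt}G(\varphi_j)=v_0^{D-2}g_j$. It follows that $z(t)=G(\varphi(t))/\kappa$ stays in the range of $X^\top$, and $\beta(t)=ah(z(t))$.

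Since $v_j\ge v_0$, we have $\|\nabla\mathcal L\|^2\ge v_0^{2D-2}\|g\|^2\ge\mu\mathcal L$ for some $\mu>0$. So $\mathcal L\to0$. While $\mathcal L>0$, we also have $\|\nabla\mathcal L\|\le-2\mu^{-1/2}\frac{d}{dt}\sqrt{\mathcal L}$, so the trajectory has finite length. Each $\varphi_j$ thus has a finite limit, which yields a solution $q$.

If $q,q'$ are solutions for $y,y'$, then $h'\ge1$ gives
$$\langle q-q',y-y'\rangle\ge a\|X^\top(q-q')\|^2.$$
This proves uniqueness and the Lipschitz bound. ∎

### A.2 Gradient descent

**Proof of Proposition 3.7.** Let $P$ denote quantities bounded by $M^{O(1)}$, and let $\mathcal L_k$ be the loss at step $k$. Put $\mu=2(v_0/2)^{2D-2}/n$ and $r_0=4\sqrt{\mathcal L_0/\mu}\le P$. We show by induction that the iterates stay within $r_0$ of the initialization and have all $v_j\ge v_0/2$.

While this holds, $\|\nabla\mathcal L_k\|^2\ge\mu\mathcal L_k$. The gradient and Hessian are bounded by $P$ on the ball of radius $r_0+1$. So for small $\eta$,
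$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\eta2\|\nabla\mathcal L_k\|^2,\qquad \sqrt{\mathcal L_k}-\sqrt{\mathcal L_{k+1}}\ge\tfrac{\sqrt\mu}4\,\eta\|\nabla\mathcal L_k\|.$$
Thus the path has length at most $r_0$, and $\sum_k\eta^2\|\nabla\mathcal L_k\|^2\le2\eta\mathcal L_0$.

Fix $j$, and let $c_k=\eta v_j^{D-2}g_j$ at step $k$. Then $\sum_kc_k^2\le P\eta$, and step $k$ multiplies $v_j\pm w_j$ by $1\pm c_k$. Write $(w_j,v_j)=\nu(\sinh\varphi,\cosh\varphi)$. The step multiplies $\nu^2$ by $1-c_k^2$ and adds $\operatorname{artanh}c_k$ to $\varphi$. Hence $1-P\eta\le\nu/v_0\le1$, which closes the induction. The iterates converge, and the loss tends to zero.

Each step changes $G(\varphi)$ by $\eta\nu^{D-2}g_j+O(c_k^2)$, and $\sum_k\eta|g_j|\le P$. So the limit $z^\eta$ of $G(\varphi)/\kappa$ is within $P\eta$ of the range of $X^\top$. Also $\|\beta^\eta-ah(z^\eta)\|\le P\eta$.

The length bounds give $\|\hat\beta\|,\|\beta^\eta\|\le P$. Since $\hat\beta-\beta^\eta\in\ker X$ and $\|z-z^\eta\|\le2\sqrt d$, we obtain
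$$\langle z-z^\eta,\ ah(z)-ah(z^\eta)\rangle\le P\eta.$$
Between $z_j$ and $z_j^\eta$ we have $h'\le P$, because $\cosh\varphi\le P$ at both endpoints. Therefore $\|ah(z)-ah(z^\eta)\|^2\le P\eta$, and the claim follows. ∎

## B Preliminary Lemmas

Let $\rho(k)=k\log(ed/k)/n$, which is increasing on $(0,d]$.

**Lemma B.1.** Under Condition 3.1, w.h.p. $\|\xi\|=(1+o(1))\sigma\sqrt n$, $\|XX^\top-dI\|\le C\sqrt{nd}$, and
$$\|X_A^\top X_A/n-I\|\le C\big(\sqrt{\rho(|A|)}+\rho(|A|)\big)\quad\text{for all nonempty }A\subseteq[d].\tag{7}$$

**Proof.** The first claim is the law of large numbers. For the others we use Theorem 4.6.1 of Vershynin (2018), in the following form. If an $N\times k$ matrix $Z$ has independent, centered, isotropic, sub-Gaussian rows, then with probability at least $1-2e^{-t^2}$,
$$\|Z^\top Z/N-I\|\le C\max(\delta,\delta^2),\qquad\delta=(\sqrt k+t)/\sqrt N.$$
Apply this to $X^\top$ with $t^2=n$. Then apply it to each $X_A$ with $|A|=k$ and $t^2=2k\log(ed/k)$. The total failure probability of (7) is at most $\sum_{k\le d}2(ed/k)^{-k}\to0$. ∎

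On this event, $\|x_j\|^2=(1+o(1))n$ for all $j$, and $X_S^\top X_S=n(I+o(1))$. Also,
$$\|X_A\|^2\le C\big(n+|A|\log(ed/|A|)\big),\tag{8}$$
which is $o(d)$ when $|A|=o(d)$. Consequently, for uniformly bounded weights $\omega_i$, which may depend on the data,
$$\sum_i|\omega_i-1|=o(d)\quad\Longrightarrow\quad\sum_i\omega_ix_ix_i^\top=d(I+o(1)).\tag{9}$$
To see this, suppose the left sum is at most $\delta d$ with $\delta\to0$. At most $\sqrt\delta\,d$ indices have $|\omega_i-1|>\sqrt\delta$, and (8) handles them. The other indices change $XX^\top$ by at most $\sqrt\delta\|X\|^2$.

Let $\Pi$ be the orthogonal projection onto $\ker X$. Any interpolator $\beta$ has $X(\beta-\beta^*)=\xi$. So on the same event,
$$R(\beta)=\xi^\top(XX^\top)^{-1}\xi+\|\Pi(\beta-\beta^*)\|^2=(1+o(1))\frac{\sigma^2n}d+\|\Pi(\beta-\beta^*)\|^2.\tag{10}$$
The first term is the ideal interpolation error of Muthukumar et al. (2020).

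**Lemma B.2.** Let $X$ be Gaussian, $d/n\to\infty$ and $L=\log(d/n)$. W.h.p., every set $F=\{x\in\mathbb R^n:|\langle x,u\rangle|>t\}$, and every complement of such a set, satisfies
$$\tfrac12d\,\mathbb P(F)-C_1nL\le\#\{j:x_j\in F\}\le2d\,\mathbb P(F)+C_1nL.$$
Here $\mathbb P(F)$ is the standard Gaussian measure and $C_1$ is an absolute constant.

**Proof.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\hat{\mathbb P}$ be the empirical measure of $d$ independent points, and let $\mathbb S$ be the growth function of the class. With probability at least $1-2\delta$, all $F$ satisfy
$$|\mathbb P(F)-\hat{\mathbb P}(F)|\le2\sqrt{\max\{\mathbb P(F),\hat{\mathbb P}(F)\}\,\frac{\log(4\mathbb S(2d)/\delta)}{d}}.$$
Our sets are unions of two halfspaces or their complements, so Sauer's lemma gives $\log\mathbb S(2d)\le CnL$. Take $\delta=e^{-n}$ and use $2\sqrt{xy}\le x/2+2y$. ∎

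## C Proof of Moderate Initialization

Throughout this section $\tau\to\infty$, $n/\tau^2\to\infty$, $a=o(\lambda)$ and $\lambda\sqrt s=o(\sigma)$. Recall that $ad=n\lambda=\tau\sigma\sqrt n$.

### C.1 The dual vector

**The event $\mathcal E$.** Define $\chi_j=(|\langle x_j,\xi\rangle|/n-(1-2\theta)\lambda)_+$. A standard normal $Z$ satisfies $\mathbb E(|Z|-t)_+^2\le2e^{-t^2/2}$. Conditionally on any $X$ satisfying (7), this gives
$$\mathbb E\|\chi\|^2\le\frac{3\sigma^2d}n\,e^{-(1-o(1))(1-2\theta)^2\tau^2/2}=o(\sigma^2),$$
because $(1-2\theta)(1+\epsilon)>1$. By Markov's inequality, $\|\chi\|=o(\sigma)$ w.h.p. Let $\mathcal E$ be the intersection of this event with that of Lemma B.1.

**Sparse directions.** Since $\tau^2\ge2\log(d/n)$, for large $n$ and all $\delta\in(0,1]$,
$$\rho(\delta n/\tau^2)=\frac{\delta}{\tau^2}\log\frac{ed\tau^2}{\delta n}\le\delta\log(e/\delta).\tag{11}$$
Let $k_0=\lfloor c_0n/\tau^2\rfloor$ for a small constant $c_0$. By (7) and (11), the singular values of $X_A/\sqrt n$ lie in $[1/2,2]$ whenever $|A|\le k_0$.

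Split any $u\in\mathbb R^d$ into blocks of $k_0$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|u\|_1/\sqrt{k_0}$. Hence
$$\|u\|\le2\|Xu\|/\sqrt n+5\|u\|_1/\sqrt{k_0}.\tag{12}$$

**Proof of Lemma 4.2.** Work on $\mathcal E$, and let $J=[d]$ or $J=[d]\setminus\{j\}$. Then $X_J$ has full row rank. For $r\in[0,1]$, let $q_r$ be the dual vector for the design $X_J$ and labels $r(\xi+X_J\beta_J^*)$. It is continuous in $r$, and $q_0=0$. We claim that, uniformly in $r$ and $J$,
$$\|q_r\|\le2/\tau\quad\Longrightarrow\quad\|q_r-rq^\circ\|=o(1/\tau).\tag{13}$$
Since $\|q^\circ\|=(1+o(1))/\tau$, the claim prevents $\|q_r\|$ from reaching $2/\tau$. Taking $r=1$ then proves part 1.

To prove (13), write $\tilde z=X_J^\top q_r$, so that $\|\tilde z\|^2\le8d/\tau^2=o(d)$. Let
$$T=(S\cap J)\cup\{i\in J:|\tilde z_i|>1-\theta\}.$$
Then $|T|\le s+2\|\tilde z\|^2=o(d)$. Let $u$ equal $ah(\tilde z)-r\beta^*$ on $T$ and vanish elsewhere. Set $\omega_i=h(\tilde z_i)/\tilde z_i$ on $J\setminus T$, with value $1$ if $\tilde z_i=0$, and set $\omega_i=0$ elsewhere. By (5), these weights satisfy the hypothesis of (9). The interpolation equation becomes
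$$r\xi=Xu+a\sum_i\omega_ix_ix_i^\top q_r=Xu+n\lambda q_r+e,\qquad\|e\|=o(\sigma\sqrt n).\tag{14}$$

Put $\alpha=\|Xu\|/\sqrt n$. Taking the inner product of (14) with $Xu/n$ gives
$$\alpha^2\le r\langle X^\top\xi/n,u\rangle-\lambda\sum_{i\in T}\tilde z_iu_i+o(\sigma)\alpha.$$
The first term is at most $(1-2\theta)\lambda\|u\|_1+\|\chi\|\|u\|$.

On $T\setminus S$, the entry $u_i$ has the sign of $\tilde z_i$, and $|\tilde z_i|>1-\theta$. On $T\cap S$ we have $|\tilde z_i|<1$, because $D\ge3$. Hence
$$\sum_{i\in T}\tilde z_iu_i\ge(1-\theta)\|u\|_1-2\sqrt s\|u\|.$$
Combining these bounds with (12) and $\sigma/\sqrt{k_0}=O(\lambda)$ yields
$$\alpha^2+\theta\lambda\|u\|_1\le o(\sigma)(\|u\|+\alpha)\le o(\sigma)\alpha+o(\lambda)\|u\|_1.$$
So $\alpha=o(\sigma)$, and (14) gives (13).

For part 2, take $r=1$ and let $U=\{i\in J:|\tilde z_i|>1-\theta\}$. Each $i\in U$ satisfies $\theta\le\chi_i/\lambda+|\langle x_i,q_1-q^\circ\rangle|$. For $A\subseteq U$ with $|A|=\min(|U|,k_0)$, it follows that
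$$\theta\sqrt{|A|}\le\|\chi\|/\lambda+2\sqrt n\,\|q_1-q^\circ\|=o(\sqrt n/\tau).$$
Thus $|A|<k_0$ for large $n$, and $|U|=|A|=o(n/\tau^2)$. ∎

### C.2 Leaving out one feature

**Proof of Lemma 4.3.** Fix $j$. For $i\ne j$, let $z_i'=\langle x_i,q^{(j)}\rangle$. Let $\omega_i\ge1$ be the slope of the chord of $h$ between $z_i$ and $z_i'$, or the derivative if they coincide. Subtracting the two interpolation equations gives
$$H(q^{(j)}-q)=\Delta_jx_j,\qquad H=a\sum_{i\ne j}\omega_ix_ix_i^\top.\tag{15}$$
Define $1/\lambda_j=x_j^\top H^{-1}x_j$. Then $\zeta_j-z_j=\Delta_j/\lambda_j$, which is the identity in (3). Since $H\succeq(1-o(1))n\lambda I$, we have $1/\lambda_j\le(1+o(1))/\lambda$.

For the reverse bound, let $A$ be the set of $i\ne j$ with $\max(|z_i|,|z_i'|)>1-\theta$. Lemma 4.2 gives $|A|+1=o(n/\tau^2)$. Let $\bar x$ be the component of $x_j$ orthogonal to the columns in $A$. Applying (7) and (11) to $A\cup\{j\}$ gives $\|\bar x\|^2\ge(1-o(1))n$.

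Outside $A\cup\{j\}$, we have $\omega_i-1\le C_\theta(z_i^2+z_i'^2)$, and these terms sum to $O(d/\tau^2)$. The columns in $A$ contribute nothing to $\bar x^\top H\bar x$, however large their weights are. So (9) gives $\bar x^\top H\bar x\le(1+o(1))n\lambda\|\bar x\|^2$. By the Cauchy–Schwarz inequality,
$$\frac1{\lambda_j}\ge\frac{\langle x_j,\bar x\rangle^2}{\bar x^\top H\bar x}=\frac{\|\bar x\|^4}{\bar x^\top H\bar x}\ge\frac{1-o(1)}\lambda.$$

To prove (4), write $\zeta_j=\langle x_j,q^\circ\rangle+\langle x_j,e^{(j)}\rangle$, where $e^{(j)}=q^{(j)}-q^\circ$. Set $e^{(j)}=0$ if $X_{-j}$ lacks full row rank. Then $e^{(j)}$ is independent of $x_j$. On $\mathcal E$, its norm is at most $\delta_n/\tau$ for a deterministic $\delta_n\to0$.

Given $x_j$, the first summand is $N(0,\|x_j\|^2/(n\tau^2))$. Therefore
$$\mathbb P\Big(\|x_j\|^2\le(1+\tfrac\theta4)n,\ |\langle x_j,q^\circ\rangle|>(1-\tfrac\theta4)t\Big)\le e^{-(1-\theta)t^2\tau^2/2}.$$
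Given $e^{(j)}$, the second summand is sub-Gaussian. Therefore
$$\mathbb P\Big(\|e^{(j)}\|\le\delta_n/\tau,\ |\langle x_j,e^{(j)}\rangle|>\tfrac\theta4t\Big)\le2e^{-c\theta^2t^2\tau^2/\delta_n^2}.$$
For large $n$, these two events cover $\mathcal E\cap\{|\zeta_j|>t\}$, and (4) follows. ∎

### C.3 Test error analysis

**Proof of Theorem 3.2.** Integrating (4) gives
$$\mathbb E[1_{\mathcal E}\zeta_j^2]\le\frac C{\tau^2},\qquad\mathbb E[1_{\mathcal E}\zeta_j^6]\le\frac C{\tau^6},\qquad\mathbb E[1_{\mathcal E}(|\zeta_j|-1+\theta)_+^2]\le\frac C{\tau^2}e^{-(1-3\theta)\tau^2/2}.$$
Let $b=\hat\beta-az$ be the nonlinear part of the predictor.

*Null coordinates.* Let $j\notin S$. Since $\hat\beta_j$ and $z_j$ have the same sign, (3) gives $|\hat\beta_j|/\lambda_j+|z_j|=|\zeta_j|$. There are two cases.

- If $|z_j|\le1-\theta$, then $|b_j|\le C_\theta a|\zeta_j|^3$ by (5).
- Otherwise, $|b_j|\le|\hat\beta_j|\le2\lambda(|\zeta_j|-1+\theta)_+$.

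Using $a^2d/\tau^2=\sigma^2n/d$ and $\lambda^2/\tau^2=\sigma^2/n$, we get
$$\mathbb E[1_{\mathcal E}\|b_{S^c}\|^2]\le\frac{C_\theta}{\tau^4}\frac{\sigma^2n}d+C\frac{\sigma^2d}ne^{-(1-3\theta)\tau^2/2}.$$
Since $\tau\to\infty$ and $4\theta<\gamma$, Markov's inequality shows that w.h.p.
$$\|b_{S^c}\|^2\le o\Big(\frac{\sigma^2n}d\Big)+\frac{\sigma^2d}ne^{-(1-\gamma)\tau^2/2}.\tag{16}$$

*Signal coordinates.* Let $j\in S$ and $m_j=\beta_j^*+\lambda_j\zeta_j=\hat\beta_j+\lambda_jz_j$. Write $\operatorname{clip}_t$ for the projection onto $[-t,t]$. We claim that
$$|\lambda_jz_j-\operatorname{clip}_{\lambda_j}(m_j)|\le\theta\lambda_j+C_\theta a.$$
If $|z_j|\le1-\theta$, this follows from $|m_j-\lambda_jz_j|=|\hat\beta_j|\le C_\theta a$. If $z_j>1-\theta$, then $m_j\ge\lambda_jz_j$, so both terms lie in $[(1-\theta)\lambda_j,\lambda_j]$. The remaining case is symmetric.

Also, $|\operatorname{clip}_{\lambda_j}(m_j)-\operatorname{clip}_\lambda(\beta_j^*)|\le\lambda_j|\zeta_j|+|\lambda_j-\lambda|$. Since $\Delta_j=\lambda_j(\zeta_j-z_j)$, we obtain
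$$|\Delta_j+\operatorname{clip}_\lambda(\beta_j^*)|\le\lambda\big(4|\zeta_j|+\theta+o(1)\big).$$
The same bound holds with $b_j-\beta_j^*=\Delta_j-az_j$ in place of $\Delta_j$.

By Markov's inequality, $\|\zeta_S\|=o(\sqrt s)$ w.h.p. As $\|\operatorname{clip}_\lambda(\beta^*)\|^2=\mathcal B\le s\lambda^2$, it follows that
$$\big|\|\Delta_S\|^2-\mathcal B\big|\le3\theta s\lambda^2,\qquad\big|\|(b-\beta^*)_S\|^2-\mathcal B\big|\le3\theta s\lambda^2.\tag{17}$$

*Combining the estimates.* We have $\Pi z=0$, so $\Pi\Delta=\Pi(b-\beta^*)$. Then (10), (16) and (17) give the upper bound on $R(\hat\beta)$.

For the lower bound, $|h(z_j)|\ge|z_j|$ and Lemma 4.2 give
$$\|\Delta_{S^c}\|^2\ge a^2q^\top(XX^\top-X_SX_S^\top)q=(1-o(1))\frac{\sigma^2n}d.$$
Adding the first estimate in (17) finishes the proof. ∎

## D Proof of Large and Small Initialization

### D.1 Large initialization

**Proof of Theorem 3.5, part 1.** Work on the event of Lemma B.1. Let $q'$ be the dual vector for $(X_{S^c},\xi)$. The vector $q$ is the dual vector for $(X_{S^c},\xi-X_S\Delta_S)$. Lemma 4.1 gives
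$$\|q'\|\le\frac{1+o(1)}\tau,\qquad\|q-q'\|\le(1+o(1))\frac{\|\Delta_S\|}{\lambda\sqrt n}.$$
The vector $q'$ is independent of $X_S$, so the conditional mean of $\|X_S^\top q'\|^2$ is $s\|q'\|^2$. Hence w.h.p.
$$\|z_S\|\le o(\sqrt s)+(1+o(1))\|\Delta_S\|/\lambda.$$

For each $j$ we have $\min(|\beta_j^*|,\lambda)\le2\lambda|z_j|+|\Delta_j|$. This is immediate if $|z_j|\ge1/2$. Otherwise it follows from $|\hat\beta_j|\le Ca|z_j|$ and $a=o(\lambda)$. Therefore
$$\sqrt{\mathcal B}\le(3+o(1))\|\Delta\|+o(\lambda\sqrt s).$$
Squaring gives $\mathcal B\le10\|\Delta\|^2+o(s\lambda^2)$. ∎

### D.2 Small initialization

**Proof of Theorem 3.5, part 2.** Work on the events of Lemmas B.1 and B.2. Let $\Psi(t)=\mathbb P(|N(0,1)|>t)$, and let $N(t)=\#\{j:|z_j|>t\}$. Define $t_0$ by $d\Psi(t_0)=2C_1nL$, so that $t_0^2=(2+o(1))L$.

Since $N(1)=0$, Lemma B.2 forces $\|q\|\le1/t_0$. The same lemma then gives
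$$N(t)\le2d\Psi(tt_0)+C_1nL\qquad\text{for all }t\ge0.$$
Let $T=S\cup\{j:|z_j|>1-t_0^{-2}\}$. By Mills' ratio, $\Psi(t_0-1/t_0)\le C\Psi(t_0)$. Thus $|T|\le CnL$, and (8) gives $\|X_T\|\le C\sqrt n\,L$.

Again write $b=\hat\beta-az$. For large $n$,
$$N(1/2)\le de^{-L/5},\qquad\sum_jz_j^6=\int_0^16t^5N(t)\,dt\le\frac{30d}{t_0^6}+C_1nL.$$
Apply (5) where $|z_j|\le1/2$, and (6) on the rest of $T^c$. This gives
$$\|b_{T^c}\|^2\le Ca^2\big(dt_0^{-6}+nL+t_0^{12}de^{-L/5}\big)=o(a^2d/t_0^2).$$

Now decompose
$$\xi=X\Delta=aXX^\top q+X_{T^c}b_{T^c}-aX_Tz_T+X_T\Delta_T.$$
The first term has norm at most $(1+o(1))ad/t_0$. The second has norm $o(ad/t_0)$. The third has norm at most $CanL^{3/2}=o(ad/t_0)$.

By hypothesis, $ad/t_0=\tau\sigma\sqrt n/t_0\le(1-\epsilon+o(1))\sigma\sqrt n$. Hence
$$C\sqrt n\,L\,\|\Delta\|\ge\|X_T\Delta_T\|\ge(\epsilon-o(1))\sigma\sqrt n.\qquad∎$$

## E Proof of the Remaining Lower Bounds

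### E.1 All interpolators

**Proof of Theorem 3.4.** Choose $s$ disjoint blocks of $N=\lfloor d/s\rfloor$ coordinates. Draw independent uniform indices $J_1,\dots,J_s$, one from each block, and set
$$\beta^*=m\sum_ke_{J_k},\qquad m^2=2(1-\gamma/2)\,\frac{\sigma^2\log N}n.$$

Let $\pi^k$ be the posterior law of $J_k$ given $X$, $y$ and the other indices. Subtracting the other blocks from $y$ leaves $y'=mx_{J_k}+\xi$. Define
$$\Lambda_j=\exp\Big(\frac{m\langle x_j,y'\rangle}{\sigma^2}-\frac{m^2\|x_j\|^2}{2\sigma^2}\Big),$$
and let $\bar\Lambda$ be its average over block $k$. Then $\pi_j^k=\Lambda_j/(N\bar\Lambda)$.

The variable $\bar\Lambda$ is the density of the law of $(X,y')$ with respect to that of $(X,\xi)$. So $\mathbb P(\bar\Lambda<\delta)\le\delta$ for every $\delta>0$. Moreover,
$$\log\Lambda_{J_k}=\frac{m^2\|x_{J_k}\|^2}{2\sigma^2}+\frac{m\langle x_{J_k},\xi\rangle}{\sigma^2}=\big(1-\tfrac\gamma2+o_{\mathbb P}(1)\big)\log N.$$
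Thus $\pi^k_{J_k}\to0$ in probability. It follows that $\mathbb E\|\pi^k\|^2=\mathbb E\pi^k_{J_k}\to0$, and this quantity is the same for all $k$.

Let $u=u(X,y)$ satisfy $\|u\|\le1$, and let $u_{(k)}$ be its restriction to block $k$. Conditioning and the Cauchy–Schwarz inequality give
$$\mathbb E|\langle u,\beta^*\rangle|\le m\sum_k\mathbb E\big[\|u_{(k)}\|\|\pi^k\|\big]\le m\Big(\sum_k\mathbb E\|\pi^k\|^2\Big)^{1/2}=o(m\sqrt s).$$

Take $u=\Pi\tilde\beta/\|\Pi\tilde\beta\|$, or $u=0$ if $\Pi\tilde\beta=0$. Then
$$\|\Pi(\tilde\beta-\beta^*)\|^2\ge\|\Pi\beta^*\|^2-\langle u,\beta^*\rangle^2.$$
On the event of Lemma B.1,
$$\|\beta^*\|^2-\|\Pi\beta^*\|^2=(X\beta^*)^\top(XX^\top)^{-1}X\beta^*\le\frac{2n}d\,sm^2.$$
So (10) gives $R(\tilde\beta)\ge(1-o(1))(\sigma^2n/d+sm^2)\ge(1-\gamma)R^*$ w.h.p. under the prior. Some fixed signal attains at least this probability.

For an arbitrary estimator, take $u=\tilde\beta/\|\tilde\beta\|$, or $u=0$ if $\tilde\beta=0$, and use $R(\tilde\beta)\ge sm^2-\langle u,\beta^*\rangle^2$. ∎

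### E.2 Two layers and $\ell_p$ norms

**Proof of Theorem 3.6.** In both cases $\hat\beta=f(z)$ with $z=X^\top q$. For the network, $f=a\sinh$ by Lemma 4.1. For the $\ell_p$ interpolator, the optimality conditions give $f(z)=\operatorname{sign}(z)|z|^{1/(p-1)}$. Each $f$ is odd, increasing, and convex on $[0,\infty)$.

Let $q'$ be the corresponding dual vector for $(X_{-1},\xi)$. By independence, $|\langle x_1,q'\rangle|\le\|q'\|\sqrt{\log n}$ w.h.p. Work on this event and those of Lemmas B.1 and B.2.

Here $R^*=(5+o(1))n/d$. It therefore suffices to fix $M$ and derive a contradiction from $R(\hat\beta)\le Mn/d$ for large $n$. Constants below may depend on $M$. Put $\nu=\|q\|>0$, and note that $|\Delta_1|\le C\sqrt{\log n/n}$.

*Step 1: a harmless noise fit forces $f$ to grow slowly.* Let $A=\{j\ge2:|z_j|>t\nu\}$. By Lemma B.2 and (8), a large constant $t$ ensures $\|X_A\|^2\le d/(16M)$. Then
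$$\frac{\sqrt n}2\le\|\xi-\Delta_1x_1\|=\|X_{-1}\hat\beta_{-1}\|\le\frac{\sqrt n}4+2d\,f(t\nu).$$
Lemma B.2 also provides at least $cd$ indices $j\ge2$ with $|z_j|>2t\nu$. So $cd\,f(2t\nu)^2\le Mn/d$. Together these give
$$\frac{\sqrt n}{8d}\le f(t\nu)\le f(2t\nu)\le\frac{C\sqrt n}d.$$

The ratio $f(2t\nu)/f(t\nu)$ equals $2\cosh(t\nu)$ in the first case and $2^{1/(p-1)}$ in the second. Hence $\nu\le C$ or $1/(p-1)\le C$, respectively. In both cases,
$$f(kt\nu)\le e^{Ck}\sqrt n/d\qquad\text{for all }k\ge1.\tag{18}$$

*Step 2: the signal coordinate cannot grow.* Identity (15) holds in the form $H(q'-q)=\Delta_1x_1$. Here $H=\sum_{i\ge2}\omega_ix_ix_i^\top$, and the $\omega_i\ge0$ are chord slopes of $f$.

Every chord with an endpoint at $z>0$ has slope at least $f(z)/(2z)$. This follows from monotonicity if the other endpoint lies in $[-z,0]$, and from convexity and oddness otherwise. So for $i\in A$,
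$$\omega_i\ge\frac{f(t\nu)}{2t\nu}\ge\frac{c\sqrt n}{d\nu}.$$

We have $|A|\ge cd$. By Lemma B.2, for every unit vector $u$, at most $2\delta d+o(d)$ columns satisfy $|\langle x_i,u\rangle|\le\delta$. A small constant $\delta$ therefore gives $X_AX_A^\top\succeq c'dI$, and hence $H\succeq(c''\sqrt n/\nu)I$.

It follows that $\|q'-q\|\le C\nu|\Delta_1|$. In particular $\|q'\|\le2\nu$, and
$$|z_1|\le|\langle x_1,q'\rangle|+\|x_1\|\|q'-q\|\le C\nu\sqrt{\log n}.$$
By (18), $|\hat\beta_1|\le e^{C\sqrt{\log n}}\sqrt n/d\to0$. This contradicts $\hat\beta_1=1+\Delta_1\to1$. ∎
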